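\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{P}}
\newcommand{\sign}{\operatorname{sign}}

\title{\textbf{Box-Constrained Integrators with Bounded Inputs Can Have Undecidable Maximal Safe Sets with No Finite Analytic Barrier Description}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When inputs are unbounded, box constraints on an output with a vector relative degree can be enforced by finitely many compatible control barrier functions (CBFs) and a Lipschitz, closed-form controller. This paper shows that, under input bounds, such a design cannot in general recover the maximal safe set, even for $y^{(r)}=Bu$ with $y$ and $u$ confined to unit boxes. For every $r\geq2$ we construct an invertible rational matrix $B$, of large but fixed size, for which membership in the maximal safe set is undecidable. This set is not definable in any o-minimal structure, so no finite family of analytic barrier functions or ReLU networks describes it. No continuous feedback, and no feedback definable in such a structure, renders it invariant. For the single chain $y^{(r)}=u$ with $r\geq8$, the maximal safe set is again not definable, and is not cut out by finitely many $C^1$ functions having zero as a regular value. For all of these plants, every definable family of candidate safe sets has a positive conservatism gap that no tuning removes.
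\end{abstract}

\section{Introduction}
A controller for a physical system must keep certain outputs within limits, using actuators that are themselves limited. The states from which this can be done forever form the \emph{maximal safe set}, or viability kernel \cite{Aubin}. A design based on control barrier functions (CBFs) \cite{Ames} describes a subset of these states by finitely many inequalities and keeps the system there with a quadratic program (QP). Every state it leaves out is a part of the operating envelope that is given up.

Cohen, Lavretsky, and Ames \cite{Cohen} studied box constraints on an output with a vector relative degree. They proved that the associated CBFs are compatible, that the QP controller is locally Lipschitz, and that it has a closed form for a suitable cost. Their inputs are unbounded, and they name input bounds as a direction for future work. The best possible extension would keep a finite description and an explicit controller while giving up no state. For integrator chains, the normal form of such systems, there are reasons to hope for this. The problem is convex, the reachable sets are semialgebraic \cite{Haddad}, the scalar double integrator is solved by two parabolas, and explicit invariant sets are available up to order four \cite{Doeser}.

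Existing work on multiple CBFs under input bounds adds barriers until conflicts disappear \cite{Breeden}, characterizes the feasibility of given designs for linear systems \cite{Mousavi,Yoon}, or allows infinitely many constraints \cite{Infinite}. Topological obstructions to the existence of a CBF for a given set appear in \cite{deSa}. On the computational side, reachability for discrete-time linear systems is undecidable with nonconvex input sets \cite{Fijalkow}. With polytopic input sets, versions of it are at least as hard as open problems about linear recurrences and their continuous analogues \cite{Fijalkow,Dantam}. These results do not say whether box-constrained integrators have finitely describable maximal safe sets.

In this paper, we show that they need not. We consider $y^{(r)}=Bu$ with $B$ constant and invertible and with $y$ and $u$ in unit boxes. For each $r\geq2$ there is a fixed rational $B$ whose maximal safe set is undecidable, has no tame (o-minimal) description, and is rendered invariant by no continuous or tame feedback (Theorem~\ref{thm:main}). The condition $r\geq2$ is sharp, but the number of inputs is large. With one input and $r\geq8$, non-tameness occurs with no construction at all, and finite families of regular $C^1$ barriers are excluded as well (Theorem~\ref{thm:siso}). In both cases, no fixed tame template approximates the maximal safe set arbitrarily well (Theorem~\ref{thm:gap}).

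Our proof uses Moore's coding of Turing machines by affine maps on Cantor sets \cite{Moore} and Branicky's idea of alternately updating two registers \cite{Branicky}. Those constructions rely on nonlinear or switched dynamics. Here the dynamics are linear and the constraints convex, so the clock and the branching must come from elsewhere. The clock is a motion in which braking for one wall forces braking for the next. Branching is decided by the \emph{time} at which a constraint is grazed. The single-input result builds on Schoenberg's Euler and exponential splines \cite{Schoenberg}. Its closest precursor is the solution of Landau's problem on the half-line \cite{Cavaretta}, whose extremals can switch infinitely often.

Sec.~\ref{sec:prelim} fixes definitions. Sec.~\ref{sec:main} and Sec.~\ref{sec:siso} treat coupled and single chains, Sec.~\ref{sec:gap} treats approximation, Sec.~\ref{sec:example} gives a three-input example, and Sec.~\ref{sec:conclusions} concludes.

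\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm. The \emph{jet} of a function at a given time is the list of its derivatives of orders $0,\dots,r-1$. Statements about inputs and $r$th derivatives hold almost everywhere.

\subsection{Safety under Input Bounds}
Consider the system with state $x=(y,\dot y,\dots,y^{(r-1)})\in\R^{rm}$, dynamics, and constraints:
\begin{equation}\label{eq:plant}
y^{(r)}=Bu,\qquad \|y\|\leq1,\qquad \|u\|\leq1,
\end{equation}
where $B\in\R^{m\times m}$ is invertible. The output has vector relative degree $(r,\dots,r)$, the decoupling matrix is $B$, and there are no zero dynamics. Any other output box reduces to the unit box by translating and scaling the outputs.

\begin{definition}
A measurable input is \emph{safe from} $x$ if it and the resulting output satisfy the constraints in \eqref{eq:plant} for all $t\geq0$. The \emph{maximal safe set} $\K$ consists of the states that have a safe input. A feedback $k:\R^{rm}\to[-1,1]^m$ \emph{renders $\K$ invariant} if every point of $\K$ has a closed-loop Carath\'eodory solution on $[0,\infty)$, and no closed-loop solution starting in $\K$ leaves $\K$.
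\end{definition}

The set $\K$ is convex, and by controllability it contains the origin in its interior. It is closed by weak-$*$ compactness of the inputs. It is bounded because the polynomial of degree less than $r$ with jet $x\in\K$ is bounded on $[0,1]$, uniformly in $x$. For $r=1$, $\K$ is the whole box.

We say that $h_1,\dots,h_N$ \emph{describe} a set $\mathcal S$ if $\mathcal S=\{x: h_i(x)\geq0\ \forall i\}$. They are \emph{compatible CBFs} on $\mathcal S$ if there is $\alpha>0$ such that, at each $x\in\mathcal S$, a single $u\in[-1,1]^m$ gives $\dot h_i\geq-\alpha h_i$ for all $i$.

\subsection{Tame Descriptions}
Every closed set is described by one $C^\infty$ function, so a meaningful notion of finite description needs some restriction. We use a very permissive one. An \emph{o-minimal structure} on the real field \cite{Dries} is a collection of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\R$ are finite unions of points and intervals. Fix any such structure and call its members \emph{tame}. A map is tame if its graph is, and a family $\{\mathcal S_p\}_{p\in\R^d}$ is tame if $\{(p,x):x\in\mathcal S_p\}$ is. Anything defined from tame objects by a first-order formula is tame.

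One such structure contains $\exp$, $\log$, and all real-analytic functions restricted to compact boxes \cite{Miller}. It therefore contains every compact set described by finitely many analytic functions, every feedforward network with ReLU or $\tanh$ activations, and the solution map of every strictly convex QP with tame data. Our results hold for every choice of structure.

\subsection{Periodic Splines}
Fix $r\geq2$ and put $T=r+8$. When $1/\delta$ is a positive integer, call the intervals $[(k-1)\delta,k\delta]$ \emph{cells}. Let $\Sp_\delta$ be the set of $T$-periodic $C^{r-1}$ functions that are rational polynomials of degree at most $r$ on each cell. Write $\Sp=\Sp_1\subset\Sp_\delta$. Every $T$-periodic function that is a rational constant on each cell and has mean zero is the $r$th derivative of an element of $\Sp_\delta$, unique up to a constant.

\begin{lemma}\label{lem:spline}
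Let $I$ be a closed interval with integer endpoints and length $1\leq|I|\leq7$. Every rational polynomial of degree at most $r$ agrees on $I$ with an element of $\Sp$. Moreover, some $\rho_I\in\Sp$ vanishes on $I+T\Z$ and is positive elsewhere.
\end{lemma}
\begin{proof}
Of the $T$ periodized B-splines of degree $r$, exactly $|I|+r<T$ are not identically zero on $I$, and these reproduce polynomials there \cite{Schoenberg}. Let $\rho_I$ be the sum of the others.
\end{proof}

\section{Maximal Safe Sets of Coupled Integrators}\label{sec:main}
In this section, we build a plant whose safe motions must run a Turing machine. We begin with a periodic signal that brakes hardest just before it touches its lower limit.

\begin{lemma}\label{lem:clock}
There are $\delta$, with $1/\delta$ even, and $\psi\in\Sp_\delta$ such that $\psi\geq0$, $\psi(0)=0$, $\psi^{(r)}=1$ on $[-\delta,0]$, and $|\psi^{(r)}|<1$ on all other cells of a period.
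\end{lemma}
\begin{proof}
Take an element of $\Sp$ equal to $t^2$ on $[-2,2]$, add a large multiple of $\rho_{[-1,1]}$, and scale down. This gives $H\in\Sp$ with $H(0)=0$, $|H^{(r)}|\leq1$, and $H(t)\geq ct^2$ for $|t|\leq T/2$, where $c>0$. Take also $S\in\Sp$ equal to $t$ on $[-1,1]$.

Let $G\in\Sp_\delta$ satisfy $G(0)=0$ and $G^{(r)}=\mathbf 1_{[-\delta,0]+T\Z}-\delta/T$. The integral of $|G^{(r)}|$ over a period is at most $2\delta$. The derivatives of orders $1,\dots,r-1$ have mean zero, so they are all $O(\delta)$. In particular $G''\geq-O(\delta)$, which also holds when $r=2$. Thus $F=G-G'(0)S$ satisfies $F(0)=F'(0)=0$ and $F(t)\geq-O(\delta)t^2$.

For small $\delta$ it follows that $H+3F\geq0$. Its $r$th derivative is at least $2-O(\delta)$ on $[-\delta,0]$ and at most $1+O(\delta)$ in absolute value on the other cells. A positive multiple of $H+3F$ is the required $\psi$.
\end{proof}

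This signal lets the time-invariant plant \eqref{eq:plant} imitate the following periodically scheduled systems.

\begin{definition}
A \emph{register system} has scalar registers $\xi_1,\dots,\xi_d$. Register $j$ has a rational bound $a_j>0$ and a \emph{write phase} $W_j=[n_j,n_j+1]+T\Z$, with $n_j\in\Z$. A \emph{run} is a function $\xi$ on $[0,\infty)$, with $\xi^{(r-1)}$ locally absolutely continuous, such that:
\begin{equation}\label{eq:register}
|\xi_j^{(r)}|\leq a_j\mathbf 1_{W_j}\quad\forall j,\qquad A\xi(t)\leq g(t)\quad\forall t\geq0.
\end{equation}
Here $A$ is a rational matrix, $g$ has entries in $\Sp$, and the inequalities include a constant bound on $\|\xi\|$.
\end{definition}

Between consecutive write phases, a register is thus a single polynomial of degree less than $r$.

\begin{lemma}\label{lem:embed}
For each register system there are a plant \eqref{eq:plant}, with $B$ rational and invertible, and a rational affine map $\iota$ from jets of $\xi$ to states, such that the safe inputs from $\iota(J)$ correspond exactly to the runs with initial jet $J$. The input corresponding to a run $\xi$ consists of a nonempty list of fixed, nonconstant, periodic $\pm1$ step functions, and the components:
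\begin{equation}\label{eq:inputs}
u_j^\pm=\beta_j^{(r)}\pm\xi_j^{(r)}/a_j,\qquad j=1,\dots,d,
\end{equation}
where $\beta_j^{(r)}$ is a fixed step function equal to $0$ on $W_j$ and of modulus $1$ elsewhere.
\end{lemma}
\begin{proof}
\emph{Clock signals.} Take $\delta$ and $\psi$ from Lemma~\ref{lem:clock}. A period has an even number $N=T/\delta$ of cells. Let $\Sigma$ be the set of $T$-periodic functions of mean zero that equal $+1$ or $-1$ on each cell. For $\sigma\in\Sigma$, choose $w_\sigma\in\Sp_\delta$ with $w_\sigma^{(r)}=\sigma$. The set $\Sigma$ spans the periodic step functions of mean zero on these cells. Hence every element of $\Sp_\delta$ is a rational affine function of $w=(w_\sigma)_{\sigma\in\Sigma}$.

We need a particular such expression for $\psi_k(t)=\psi(t-k\delta)$, $k=1,\dots,N$. The vector of cell values of $\psi_k^{(r)}$ lies in the relative interior of the polytope:
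\[
\Big\{e\in[-1,1]^N:\ \textstyle\sum_l e_l=0,\ e_k=1\Big\}.
\]
Since $N$ is even, the vertices of this polytope are the elements of $\Sigma$ equal to $1$ on cell $k$. So $\psi_k^{(r)}$ is a combination of all of these vertices with positive rational weights. Writing each vertex $\sigma$ as $\frac12\sigma-\frac12(-\sigma)$ gives:
\begin{equation}\label{eq:signs}
\psi_k=c_k+\sum_{\sigma\in\Sigma}b_{k\sigma}w_\sigma,\qquad b_{k\sigma}\,\sigma>0\ \text{ on cell }k,\quad\forall\sigma\in\Sigma .
\end{equation}
Finally, choose $\beta_j\in\Sp_\delta$ whose $r$th derivative is $0$ on $W_j$ and alternates between $+1$ and $-1$ on the remaining cells.

\emph{The plant.} Introduce outputs $z=(z_\sigma,z_j^+,z_j^-)$ with $z_\sigma^{(r)}=v_\sigma$ and $(z_j^\pm)^{(r)}=u_j^\pm$, and set $\xi_j=a_j(z_j^+-z_j^-)/2$. For a spline $f$ expressed in terms of $w$, let $\hat f$ be the same expression with $z_\sigma$ in place of $w_\sigma$. For $\psi_k$ we use \eqref{eq:signs}. Let $\ell_1(z),\dots,\ell_L(z)$ list the affine functions:
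\begin{equation}\label{eq:monitors}
\hat\psi_k,\qquad \pm(z_j^++z_j^--2\hat\beta_j),\qquad\text{the entries of }\hat g-A\xi .
\end{equation}
Adding these as outputs would give more outputs than inputs. To restore a square plant, fix $\sigma_*\in\Sigma$ and replace the input $v_{\sigma_*}$ by the mean of $L+1$ new inputs $v_0,\dots,v_L$. Then add outputs $p_1,\dots,p_L$ with:
\[
p_i^{(r)}=\ell_i(z)^{(r)}+\eta\,(v_i-v_0),\qquad 0<\eta<\min_k\frac{|b_{k\sigma_*}|}{L+1},\quad\eta\in\Q .
\]
The mean and the differences $v_i-v_0$ are linear coordinates for $(v_0,\dots,v_L)$. In these coordinates, the input matrix is block triangular with diagonal blocks $I$ and $\eta I$. Hence it is square and invertible.

Bound all inputs by $1$, and require $\|z\|\leq R$ and $0\leq p_i\leq R$, for a large rational $R$. Let $\iota(J)$ be the initial jet of:
\begin{equation}\label{eq:nominal}
z_\sigma=w_\sigma,\qquad z_j^\pm=\beta_j\pm\xi_j/a_j,\qquad p_i=\ell_i(z),
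\end{equation}
when $\xi$ has initial jet $J$. Call the inputs $v$ \emph{clock inputs}. Their \emph{nominal} values are $v_\sigma=\sigma$ and $v_0=\dots=v_L=\sigma_*$.

\emph{Runs give safe inputs.} Given a run, use nominal clock inputs together with \eqref{eq:inputs}. These inputs are admissible and produce \eqref{eq:nominal}, so $p_i\geq0$. Runs are uniformly bounded, so the other limits hold if $R$ is large.

\emph{Safe inputs give runs.} Take a safe input from $\iota(J)$. Suppose its clock inputs are nominal up to the start of a cell $[t_1-\delta,t_1]$, whose index modulo $N$ is $k$. Let $p$ be the output associated with $\hat\psi_k$. Then $p^{(r)}=\sum_l b_l v_l$, where the sum runs over all clock inputs. By \eqref{eq:signs} and the choice of $\eta$, each $b_l$ is nonzero and has the sign of the nominal value of $v_l$ on this cell. Since $\psi_k(t_1)=0$, Taylor's formula gives:
\[
p(t_1)=\int_{t_1-\delta}^{t_1}\frac{(t_1-t)^{r-1}}{(r-1)!}\sum_l\big(b_lv_l(t)-|b_l|\big)\,dt .
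\]
Every summand is nonpositive, and safety requires $p(t_1)\geq0$. So the clock inputs are nominal on this cell too, and by induction for all time.

Consequently $z_\sigma=w_\sigma$ and $p_i=\ell_i(z)$. The second group in \eqref{eq:monitors} now gives $z_j^++z_j^-=2\beta_j$, and hence \eqref{eq:inputs}. The bounds $|u_j^\pm|\leq1$ then read $|\xi_j^{(r)}|\leq a_j(1-|\beta_j^{(r)}|)$. The third group gives $A\xi\leq g$. Thus $\xi$ is a run. A rational translation and scaling of the outputs puts the plant in the form \eqref{eq:plant}.
\end{proof}

We next program a register system. Consider a deterministic Turing machine with alphabet $\{0,1\}$, an initial state $q_0$ that is never re-entered, and two absorbing states $q_+$ and $q_-$. Code a half-tape $d_0d_1d_2\dots$ by:
\[
s=2+3\sum_{l\geq0}d_l4^{-l},
\]
so that $s\in[2,3]$ if $d_0=0$ and $s\in[5,6]$ if $d_0=1$. A configuration is $\kappa=(q,s_1,s_2)$, where $s_1$ codes the tape from the head rightward and $s_2$ codes the rest. Its \emph{type} $\tau=(q,d^1,d^2)$ consists of $q$ and the two leading digits. The type determines the next state and, for each $i$, a rational affine map taking $s_i$ to its next value. The machine \emph{on $s$} starts from $(q_0,s,2)$.

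\begin{lemma}\label{lem:machine}
For each such machine there are a plant \eqref{eq:plant} with $B$ rational and invertible, polynomial curves $x_0,x_1:\R\to\R^{rm}$ with rational coefficients, a time $t_0>0$, and distinct vertices $u_+,u_-$ of $[-1,1]^m$ such that, for every code $s$:
\begin{enumerate}
\item[(a)] $x_1(s)\in\K$ if and only if the machine on $s$ never reaches $q_-$;
\item[(b)] $x_0(s)\in\K$, and no safe input from $x_0(s)$ is continuous;
\item[(c)] if the machine on $s$ reaches $q_\pm$, every safe input from $x_0(s)$ equals $u_\pm$ on $[0,t_0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Lifting configurations.} In period $k\geq0$, use the local time $\theta=t-kT$. With $e_q$ the unit vector indexed by the state $q$, define:
\[
\Phi(\kappa,\theta)=\big(e_q,\ 1,\ \theta,\ s_1,\ s_1^2,\ \theta s_1,\ s_2,\ s_2^2,\ \theta s_2\big).
\]
This vector is affine in $\theta$, so registers can hold it. For each type $\tau$ there is a rational matrix $M_\tau$ with $M_\tau\Phi(\kappa,\theta)=\Phi(\kappa',\theta-T)$ for all $\theta$, whenever $\kappa$ has type $\tau$ and successor $\kappa'$. For $i=1,2$ and $j=0,\dots,r-1$, there is a rational linear form $\lambda_{ij}$ with:
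\[
\theta^2+\lambda_{ij}(\Phi(\kappa,\theta))=(\theta-s_i-j/r)^2 .
\]

\emph{The register system.} Use vector registers $X,Y$ of the size of $\Phi$, and scalar registers $\omega_1,\omega_2,\gamma,\bar\gamma$. The write phases are $[0,1]$ for $\gamma$, $[1,2]$ for $Y,\omega_1,\omega_2$, and $[7,8]$ for $X,\bar\gamma$. Let $X_q$ be the entry of $X$ indexed by $q$. Take $f\in\Sp$ equal to $\theta^2$ on $[1,8]$, and put:
\[
P_{ij}=f+\lambda_{ij}(X),\qquad
\Delta_{(q,d^1,d^2)}=1-X_q+\sum_{i=1}^2\big(d^i(1-\omega_i)+(1-d^i)\omega_i\big).
\]
Let $C$ be a rational upper bound for $\|(M_\tau-M_{\tau'})\Phi(\kappa,\theta)\|$ over all types, configurations, and $\theta\in[0,T]$. In every period, and for all $i,j,\tau$ and both signs, we require:
\begin{align}
|\omega_i|&\leq2P_{ij} &&\text{on }[2,4],\label{eq:c1}\\
|1-\omega_i|&\leq2P_{ij} &&\text{on }[5,7],\label{eq:c2}\\
\|Y-M_\tau X\|&\leq C\Delta_\tau &&\text{on }[5,7],\label{eq:c3}\\
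|\gamma-\bar\gamma|\leq2X_{q_0},\quad |\gamma\mp1|&\leq2(1-X_{q_\pm}) &&\text{on }[5,7],\label{eq:c4}\\
X=Y,\quad\bar\gamma&=\gamma &&\text{on }[8,9].\label{eq:c5}
\end{align}
We convert these to the form \eqref{eq:register} below. For $b\in\{0,1\}$, let $J_b(s)$ be the initial jet of $X=\Phi((q_0,s,2),t)$ and $\gamma\equiv b$, with all other registers zero. It is polynomial in $s$.

Give $\gamma$ the bound $a=4^{r-1}(r-1)!$. Let $Q(t)=U_{r-1}(1-2t)$, where $U_{r-1}$ is the Chebyshev polynomial of the second kind. It has leading coefficient $(-4)^{r-1}$ and satisfies $Q(0)>0$ and $\int_0^1|Q|=1$. Moreover, $\sign Q$ is orthogonal on $[0,1]$ to all polynomials of degree at most $r-2$ \cite[Ch.~3]{DeVore}. If $\gamma$ starts at rest, it is at rest at time $1$ exactly when $\gamma^{(r)}$ has this same orthogonality. In that case Taylor's formula gives:
\begin{equation}\label{eq:move}
\gamma(1)-\gamma(0)=\frac1a\int_0^1\gamma^{(r)}Q\,dt .
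\end{equation}
So a rest-to-rest displacement has size at most $1$, and the displacement $\pm1$ is achieved by $\gamma^{(r)}=\pm a\sign Q$ and by nothing else.

\emph{Intended runs.} Let $\kappa_0,\kappa_1,\dots$ be the computation on $s$. Call $c\in\{-1,1\}$ \emph{consistent} if reaching $q_\pm$ implies $c=\pm1$. Given a consistent $c$ with $|c-b|\leq1$, move $\gamma$ from $b$ to $c$ during $[0,1]$ and leave it there. In period $k$, move the other registers during the middle halves of their write phases, interpolating with a fixed smooth cutoff. Move $\omega_1,\omega_2$ to the leading digits of $\kappa_k$, move $Y$ and then $X$ to $\Phi(\kappa_{k+1},\theta-T)$, and move $\bar\gamma$ to $c$. These functions and their $r$th derivatives are bounded independently of $s$ and $k$. Choose the remaining $a_j$, and the bound on $\|\xi\|$, accordingly.

Intended runs satisfy each of \eqref{eq:c1}--\eqref{eq:c5} on the $\frac14$-neighborhood of its window. For \eqref{eq:c1} and \eqref{eq:c2}, either the left side is $0$, or it is $1$ and $|\theta-s_i-j/r|\geq\frac34$. For \eqref{eq:c3}, both sides vanish for the current type, and $\Delta_\tau\geq1$ for all others. The remaining conditions are immediate.

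Each condition is a finite list of inequalities $\lambda(\xi)\leq g$ on a window $I+T\Z$, with $\lambda$ linear and $g\in\Sp$. Replace each by $\lambda(\xi)\leq g+C'\rho_I$ for all $t\geq0$. This still implies the original inequality on its window. Outside the $\frac14$-neighborhood of the window, $\rho_I$ is bounded away from zero. Hence one large $C'$ makes all intended runs satisfy the new inequalities. This completes the register system.

\emph{Every run simulates the machine.} Take any run from $J_b(s)$. We claim that $X=\Phi(\kappa_k,\theta)$ on $[0,7]$ in period $k$. For $k=0$ this follows from the initial jet. Assume it for $k$, so that $P_{ij}=(\theta-s_i-j/r)^2$ on $[2,7]$.

If the leading digit of $s_i$ is $0$, the $r$ times $s_i+j/r$ lie in $[2,4]$, and \eqref{eq:c1} makes $\omega_i$ vanish at each of them. On $[2,T]$, $\omega_i$ is a polynomial of degree less than $r$, so $\omega_i\equiv0$ there. If the digit is $1$, then \eqref{eq:c2} gives $\omega_i\equiv1$ in the same way. Thus $\Delta_\tau=0$ on $[5,7]$ for the type $\tau$ of $\kappa_k$. By \eqref{eq:c3}, $Y=\Phi(\kappa_{k+1},\theta-T)$ on $[5,7]$, and hence on $[2,T]$. By \eqref{eq:c5}, $X$ equals this function on $[8,9]$, and hence on $[8,T+7]$. This proves the claim.

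After period $0$ we have $X_{q_0}=0$ on $[5,7]$. So \eqref{eq:c5} and the first part of \eqref{eq:c4} show that, outside its write phases, $\gamma$ is one and the same polynomial in $t$ in all periods. If the machine reaches $q_\pm$, the second part of \eqref{eq:c4} makes this polynomial the constant $\pm1$. Then $\gamma$ is at rest at $\pm1$ at time $1$.

\emph{Conclusion.} Apply Lemma~\ref{lem:embed} and set $x_b(s)=\iota(J_b(s))$. If $b=1$ and $q_-$ is never reached, there is an intended run with $c=1$. If $q_-$ is reached, a run would need displacement $-2$, contradicting \eqref{eq:move}. This proves (a). If $b=0$, an intended run always exists, and the clock inputs jump. This proves (b). If $b=0$ and $q_\pm$ is reached, \eqref{eq:move} forces $\gamma^{(r)}=\pm a$ near $t=0$. No other register is being written then. So \eqref{eq:inputs} fixes every input at a value in $\{-1,1\}$ on some $[0,t_0]$, independently of $s$, and the two signs give different inputs. This proves (c).
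\end{proof}

With the preceding lemmas in hand, it remains to choose the machine.

\begin{theorem}\label{thm:main}
For every $r\geq2$ there are $m$ and an invertible $B\in\Q^{m\times m}$ such that the maximal safe set $\K$ of \eqref{eq:plant} has the following properties.
\begin{enumerate}
\item[(i)] $\K$ is not tame. In particular, no finite family of tame functions, and no finite family of real-analytic functions, describes $\K$.
\item[(ii)] No continuous feedback and no tame feedback, continuous or not, renders $\K$ invariant.
\item[(iii)] No algorithm decides whether a rational state belongs to $\K$.
\item[(iv)] For some $t_0>0$, no algorithm returns, for every rational $x\in\K$, a rational vector within $\frac12$ of the mean over $[0,t_0]$ of some safe input from $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N_+,N_-\subset\mathbb N$ be disjoint recursively enumerable sets that no decidable set separates \cite{Rogers}. Both are necessarily infinite. Take a machine that, on the tape $0^n100\dots$, reaches $q_\pm$ exactly when $n\in N_\pm$, and apply Lemma~\ref{lem:machine}. The codes $s_n=2+3\cdot4^{-n}$ of these tapes decrease to $2$. A tame subset of $\R$ contains either all or none of the $s_n$ with $n$ large. Therefore:
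\begin{equation}\label{eq:separate}
\text{no tame set contains }\{s_n:n\in N_+\}\text{ and avoids }\{s_n:n\in N_-\}.
\end{equation}

By Lemma~\ref{lem:machine}(a), $x_1(s_n)\in\K$ exactly when $n\notin N_-$. This gives (iii). Applying \eqref{eq:separate} to $\{s:x_1(s)\in\K\}$ gives (i). An algorithm as in (iv) would halt on every $x_0(s_n)$. Since $\|u_+-u_-\|=2$, its output would separate $N_+$ from $N_-$, which is impossible.

For (ii), a continuous feedback would produce a continuous safe input, contrary to Lemma~\ref{lem:machine}(b). Suppose that a tame $k$ renders $\K$ invariant. Let $x^+(s,t)$ be the state reached from $x_0(s)$ at time $t$ under the constant input $u_+$. It is polynomial in $(s,t)$, so the following set is tame:
\[
Z=\{s:\ k(x^+(s,t))=u_+\text{ for all sufficiently small }t>0\}.
\]
If $n\in N_+$, Lemma~\ref{lem:machine}(c) gives $k(x^+(s_n,t))=u_+$ for almost all $t\in[0,t_0]$. The exceptional times form a tame null set, which is finite, so $s_n\in Z$. If $n\in N_-$ and $s_n\in Z$, then $x^+(s_n,\cdot)$ is a closed-loop solution for a short time, and so stays in $\K$. Continuing safely from there gives a safe input that begins with $u_+$, contrary to Lemma~\ref{lem:machine}(c). Thus $Z$ contradicts \eqref{eq:separate}.
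\end{proof}

Theorem~\ref{thm:main} concerns the set $\K$ itself, so it cannot be avoided by a better choice of gains or QP weights. For $r=2$ the plant is a fully actuated double integrator. If its matrix $B$ were diagonal, $\K$ would be given by $|y_i|\leq1$ and $\big|y_i+\dot y_i|\dot y_i|/(2|B_{ii}|)\big|\leq1$. In this case, all of the complexity comes from misalignment between the input and output boxes.

\section{Maximal Safe Sets of a Single Chain}\label{sec:siso}
We now show that finite descriptions also fail for $m=1$ and $B=1$, once $r\geq8$. Let $E$ be the Euler spline determined by:
\[
E(t+1)=-E(t),\qquad E^{(r)}(t)=\sign\cos\big(\pi(t+r/2)\big).
\]
It satisfies $|E|\leq E_0:=E(0)$, with equality exactly at the integers \cite{Schoenberg}. Rescaling time and amplitude is a linear change of state, so we may take the constraints to be $|y|\leq E_0$ and $|u|\leq1$. Then $E$ is a safe motion that touches the two limits in turn. To study $\K$ near this motion, we use the exponential splines:
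\[
\varphi_a(t)=\sum_{k\in\Z,\ k>t}(-1)^ke^{-ak}\frac{(k-t)^{r-1}}{(r-1)!},\qquad a>0 .
\]

\begin{lemma}\label{lem:three}
If $r\geq8$, there are $0<a_1<a_2<a_3$ such that each $\varphi_{a_i}$ vanishes at all switching times of $E^{(r)}$ and satisfies $(-1)^i\varphi_{a_i}E^{(r)}\geq0$.
\end{lemma}
\begin{proof}
Since $\varphi_a(t+1)=-e^{-a}\varphi_a(t)$, the zero set of $\varphi_a$ is nonempty and $1$-periodic. The continuous function $\varphi_a^{(r-2)}$ is affine with nonzero slope between consecutive integers, so it has at most $n$ zeros in $[0,n]$. If $\varphi_a$ had two zeros per period, Rolle's theorem would give at least $2n-r+2$ such zeros, which is impossible for large $n$. Hence the zero set is $z+\Z$, where we may take $\varphi_a>0$ on $(z-1,z)$. This determines $z=z(a)$ modulo $2$.

The function $e^{(a-\mathrm i\pi)t}\varphi_a(t)$ is $1$-periodic, and summing term by term gives:
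\[
\int_{z-1}^{z}e^{(a-\mathrm i\pi)t}\varphi_a(t)\,dt=\int_0^\infty e^{-(a-\mathrm i\pi)s}\frac{s^{r-1}}{(r-1)!}\,ds=(a-\mathrm i\pi)^{-r}.
\]
The left side has an argument in $(-\pi z,\pi-\pi z)$. The right side has argument $\pi\nu(a)$, where $\nu(a)=\frac r\pi\arctan\frac\pi a$. We may therefore choose the representative $z(a)$ so that:
\[
-\nu(a)<z(a)<1-\nu(a).
\]
It is the only zero of $\varphi_a$ in the closure of this interval, so it depends continuously on $a$. As $a\to0$, the upper bound tends to $1-r/2<(3-r)/2$. As $a\to\infty$, the lower bound tends to $0>(7-r)/2$. By the intermediate value theorem, there are $a_1<a_2<a_3$ with $z(a_i)=(2i+1-r)/2$. These are switching times, and $E^{(r)}=(-1)^i$ on $(z(a_i)-1,z(a_i))$, as desired.
\end{proof}

\begin{theorem}\label{thm:siso}
Let $m=1$, $B=1$, and $r\geq8$. Then $\K$ is not tame. Moreover, $\K$ is not described by finitely many $C^1$ functions $h_i$ with $\nabla h_i\neq0$ wherever $h_i=0$.
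\end{theorem}
\begin{proof}
Start all trajectories at time $\frac14$, and let $x^*\in\K$ be the jet of $E$ there. For $b,c\geq0$, put:
\[
\mu_k=e^{-a_1k}-be^{-a_2k}+ce^{-a_3k},\qquad\varphi=\varphi_{a_1}-b\varphi_{a_2}+c\varphi_{a_3}.
\]
By Lemma~\ref{lem:three}, $\varphi E^{(r)}\leq0$ and $\varphi$ vanishes at the switching times. Let $p_x$ be the polynomial of degree less than $r$ with jet $x$ at $\frac14$. Define the linear functional $\ell_{b,c}(x)=\sum_{k\geq1}(-1)^k\mu_kp_x(k)$. For any bounded input from $x$, Taylor's formula gives:
\begin{equation}\label{eq:dual}
\ell_{b,c}(x)=\sum_{k\geq1}(-1)^k\mu_k\,y(k)-\int_{1/4}^\infty\varphi\,u\,dt .
\end{equation}
We claim that $x^*$ maximizes $\ell_{b,c}$ over $\K$ if and only if $\mu_k\geq0$ for all $k\geq1$.

If all $\mu_k\geq0$, then \eqref{eq:dual} is at most $E_0\sum_k\mu_k+\int_{1/4}^\infty|\varphi|$ on $\K$, with equality for $y=E$.

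Conversely, suppose $\mu_n<0$. Let $t_j$ be the switching time in $(j,j+1]$. Move $t_j$ to $t_j+\varepsilon d_j$ for $j=1,\dots,n$, keeping the trajectory equal to $E$ at large times. The result $y_\varepsilon$ has $|y_\varepsilon^{(r)}|=1$ and, uniformly on $[\frac14,\infty)$:
\[
y_\varepsilon=E+\varepsilon\zeta+O(\varepsilon^2),\qquad
\zeta(t)=\sum_{j=1}^n\pm\frac{2d_j}{(r-1)!}\max\{t_j-t,0\}^{r-1},
\]
where the signs do not depend on $d$. The map $d\mapsto(\zeta(1),\dots,\zeta(n))$ is triangular with nonzero diagonal. So we can arrange that $\zeta(n)=-(-1)^n$ and $\zeta(k)=0$ at all other integers $k\geq1$.

Now $y_\varepsilon=E$ outside a fixed compact interval, and $E\zeta\leq0$ wherever $|E|=E_0$. Hence $\sup|y_\varepsilon|\leq E_0+o(\varepsilon)$ as $\varepsilon\downarrow0$. The initial jet $x_\varepsilon$ of $y_\varepsilon$ therefore lies in $\K$ after scaling by a factor $1-o(\varepsilon)$. Because $\varphi$ is Lipschitz near each $t_j$ and vanishes there, the integral in \eqref{eq:dual} changes by only $O(\varepsilon^2)$. Thus:
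\[
\ell_{b,c}(x_\varepsilon)=\ell_{b,c}(x^*)-\varepsilon\mu_n+O(\varepsilon^2),
\]
and $x^*$ is not a maximizer. This proves the claim.

Let $P=e^{a_2-a_1}>1$ and $Q=e^{a_2-a_3}<1$. By the claim, the pairs $b,c\geq0$ for which $\ell_{b,c}$ lies in the normal cone of $\K$ at $x^*$ form the set:
\[
\Gamma=\Big\{(b,c):\ c\geq0,\ 0\leq b\leq\min_{k\geq1}\,(P^k+cQ^k)\Big\}.
\]
The minimum has a corner at each of the points $c_k=(P/Q)^k(P-1)/(1-Q)$, which increase to infinity, and is affine between them. So $\Gamma$ is neither tame nor polyhedral. Since $\ell_{b,c}$ is affine in $(b,c)$, the set $\K$ is not tame and its normal cone at $x^*$ is not polyhedral.

Finally, suppose that functions $h_i$ as in the statement describe $\K$. The tangent cone of $\K$ at $x^*$ has nonempty interior and lies in the cone $D=\{v:\nabla h_i(x^*)v\geq0\text{ whenever }h_i(x^*)=0\}$. These gradients are nonzero, so interior directions of $D$ satisfy all its inequalities strictly, and hence point into $\K$. Thus the tangent cone equals $D$ and the normal cone is polyhedral, a contradiction.
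\end{proof}

\section{Conservatism Analysis}\label{sec:gap}
In practice, one fixes a template and tunes its parameters. Examples are the exponential CBFs of \cite{Cohen} with free gains, a fixed number of polynomials of fixed degree, and a fixed network architecture with free weights. Each gives a tame family of sets. For the plants above, tuning cannot even approach $\K$.

\begin{theorem}\label{thm:gap}
Let $\K$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:siso}. For every tame family $\{\mathcal S_p\}$ there is $\varepsilon>0$ such that no parameter $p$ gives $(1-\varepsilon)\K\subset\mathcal S_p\subset\K$.
\end{theorem}
\begin{proof}
Intersect the $\mathcal S_p$ with a ball containing $\K$ and take closures. The resulting family is tame. If no such $\varepsilon$ existed, $\K$ would be a Hausdorff limit of its members. But every Hausdorff limit of members of a bounded tame family of compact sets is tame \cite{Lion}.
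\end{proof}

The parameters in Theorem~\ref{thm:gap} may be unbounded, so high-gain limits are covered. The gap does close if the number of barriers is allowed to grow. We record this to delimit our negative results. The argument is the Euler approximation technique of Blanchini and Miani \cite{Blanchini}.

\begin{proposition}\label{prop:approx}
For every plant \eqref{eq:plant} and $\varepsilon\in(0,1)$, finitely many affine compatible CBFs describe a set $\mathcal S$ with $(1-\varepsilon)\K\subset\mathcal S\subset\K$.
\end{proposition}
\begin{proof}
Choose finitely many points of $(1-\varepsilon/2)\K$ whose convex hull contains $(1-\varepsilon)\K$. Each has a bounded trajectory with $\|y\|,\|u\|\leq1-\varepsilon/2$. Multiplying $y$ by a slowly varying cutoff gives a trajectory from the same point that reaches the origin in finite time, with $\|y\|,\|u\|\leq1-\varepsilon/4$.

Write the dynamics as $\dot x=F(x,u)$, and approximate these trajectories by Euler steps $x+\tau F(x,u)$ with averaged inputs. As $\tau\to0$, the errors tend to zero and the Euler controllability Gramians converge to a positive definite limit. So, for small $\tau$, a small input correction makes each Euler sequence end exactly at the origin while respecting both boxes.

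Let $\mathcal S$ be the convex hull of all points of these sequences. Each such point has an admissible $u$ with $x+\tau F(x,u)\in\mathcal S$. By linearity, so does every $x\in\mathcal S$. For the affine functions $h_i$ defining the facets of $\mathcal S$, this says that $\dot h_i\geq-h_i/\tau$ for all $i$. Hence $\mathcal S$ is controlled invariant \cite{Aubin}, and so $\mathcal S\subset\K$.
\end{proof}

\section{A Three-Input Example}\label{sec:example}
The clock mechanism of Sec.~\ref{sec:main} already appears in three dimensions. Consider $\ddot y=Bu$ with $\|y\|\leq5$, $\|u\|\leq1$, and:
\[
B=\begin{bmatrix}-1&-1&-4\\4&-1&-1\\1&4&-1\end{bmatrix},\qquad
y(0)=\begin{bmatrix}-5\\-2\\3\end{bmatrix},\qquad
\dot y(0)=\begin{bmatrix}0\\-6\\-4\end{bmatrix}.
\]
Here $\det B=-76$. Since $\ddot y_2\leq6$, we have $y_2(1)\leq-5$, with equality only if $u=(1,-1,-1)$ on $[0,1]$. This input moves each output monotonically and gives $y(1)=(-3,-5,-2)$ and $\dot y(1)=(4,0,-6)$.

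These vectors are the images of $y(0)$ and $\dot y(0)$ under $\Pi(a,b,c)=(-c,a,b)$. The map $\Pi$ preserves both boxes and commutes with $B=-I+4\Pi+\Pi^2$, so the argument repeats on every unit interval. The initial state therefore has exactly one safe input, which is periodic and jumps at every positive integer time. The system can be kept safe forever, but it can never be safely stopped. In particular, no continuous feedback renders its maximal safe set invariant.

\section{Conclusions}\label{sec:conclusions}
Under input bounds, conservatism in CBF designs for box constraints can be unavoidable. For suitable coupled chains of any relative degree $r\geq2$, the maximal safe set is undecidable, and it has neither a tame description nor a continuous or tame controller. For a single chain with $r\geq8$, it has neither a tame description nor a finite regular $C^1$ description. These results concern exact recovery and fixed templates; approximation by growing families remains possible. We have not minimized the number of inputs in Theorem~\ref{thm:main}, quantified the gap in Theorem~\ref{thm:gap}, or determined the least relative degree at which a single chain ceases to be tame.

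\end{document}
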